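# Penalty Schedules Alone Accelerate the Strictly Contractive Peaceman–Rachford Splitting Method and ADMM When the Second Function Is Lipschitz

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the strictly contractive Peaceman–Rachford splitting method (PRSM) and the alternating direction method of multipliers (ADMM) for minimizing $\theta_1(x)+\theta_2(Ax)$ over a convex set, where both functions are convex and $\theta_2$ is Lipschitz continuous. With a fixed penalty parameter, the objective error of the $t$th iterate can be of order $t^{-1/2}$. We show that prescribing the penalty parameters accelerates both methods, with no averaging, extrapolation, anchoring, or restarting. When the number $t$ of iterations is fixed in advance, an increasing schedule gives the last iterate an objective error of $O(1/t)$, the best order possible under the linear span assumption. A schedule that rises and then falls improves the nonergodic bound on the squared residual from $O(1/t)$ to $O(\ln^2t/t^2)$. For sharp problems, geometric growth with a suitable ratio and initial value gives an iteration count linear in the condition number, whereas constant penalties need a quadratic count. We also prove that no constant penalty guarantees an objective error of smaller order than $t^{-3/4}$, that the original PRSM cannot improve on $t^{-1/2}$ with any nondecreasing schedule, and that for ADMM the residual bound fails without the Lipschitz assumption.

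**Key words.** convex programming, Peaceman–Rachford splitting method, alternating direction method of multipliers, penalty parameter, nonergodic convergence rate

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction

This paper concerns the separable convex model

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax-y=0,\ x\in\mathcal X,\ y\in\Re^m\}.\tag{1.1}$$

Here $A\in\Re^{m\times n_1}$, the set $\mathcal X\subset\Re^{n_1}$ is closed and convex, $\theta_1:\mathcal X\to\Re$ is convex, and $\theta_2:\Re^m\to\Re$ is convex and Lipschitz continuous with constant $M>0$. Neither smoothness nor strong convexity is required. We write $F(x)=\theta_1(x)+\theta_2(Ax)$ and assume that $F$ attains its minimum $F^*$ over $\mathcal X$ on a nonempty set $\mathcal X^*$. Since seminorms are Lipschitz, (1.1) covers basis pursuit, robust principal component analysis, and all the learning and imaging models tested in [9].

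Given penalty parameters $\beta_k>0$, we consider for $k=1,2,\dots$ the scheme

$$\begin{cases}
x^{k}\in\arg\min\{\theta_1(x)-\langle\lambda^{k-1},Ax\rangle+\frac{\beta_k}{2}\|Ax-y^{k-1}\|^2\mid x\in\mathcal X\},\\[2pt]
\lambda^{k-\frac12}=\lambda^{k-1}-r\beta_k(Ax^{k}-y^{k-1}),\\[2pt]
y^{k}=\arg\min\{\theta_2(y)+\langle\lambda^{k-\frac12},y\rangle+\frac{\beta_k}{2}\|Ax^{k}-y\|^2\mid y\in\Re^m\},\\[2pt]
\lambda^{k}=\lambda^{k-\frac12}-s\beta_k(Ax^{k}-y^{k}).
\end{cases}\tag{1.2}$$

We assume that the $x$-subproblems are solvable and that $\|\lambda^0\|\le M$, for instance $\lambda^0=0$. Unless stated otherwise,

$$0\le r<1,\qquad 0<s\le 1.\tag{1.3}$$

The choice $(r,s)=(0,1)$ is ADMM. The choice $r=s=\alpha\in(0,1)$ is the strictly contractive PRSM of He, Liu, Wang, and Yuan [9]. Unequal factors were studied in [8, 10]. The original PRSM has $r=s=1$ and is excluded by (1.3).

For a constant penalty, two rates were proved in [9]: $O(1/t)$ for a gap function at the average of the iterates, and $O(1/t)$ for the *squared* residual at the last iterate. The last iterate is the one normally used in applications, and the second bound gives it an accuracy of only $O(t^{-1/2})$. This loss is real. Davis and Yin [6] showed that the exponent $1/2$ is sharp for the last-iterate objective error of the Douglas–Rachford method. Chen et al. [5] recently showed that averaging does not improve this exponent for the KKT residual of ADMM.

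Faster rates have been obtained by changing the algorithm. Extrapolation and auxiliary averaged sequences give an $O(1/t)$ objective error [14, 17, 18]. Acceleration of the underlying proximal point method gives an $O(1/t^2)$ squared residual [13]. Restarting from averages gives a fast linear rate on sharp problems [2]. Growing parameters are known to accelerate related methods under strong convexity [4, 20]. Without strong convexity, analyses of varying penalties such as [11, 15] aim at preserving convergence, although geometric growth is a popular heuristic [15]. How to choose the penalty was left open in [9, section 6.1.4].

We show that for (1.1) the unmodified scheme (1.2) can be accelerated through $\{\beta_k\}$ alone. Fix $x^*\in\mathcal X^*$ and $R\ge\|y^0-Ax^*\|$. We prove the following assertions.

1. For a given $t$, an explicit increasing schedule yields $F(x^t)-F^*=O(1/t)$, without knowledge of $M$ or $R$ (Theorem 4.1). For ADMM with $\lambda^0=0$, a schedule scaled by $M/R$ gives $(2+o(1))MR/t$ (Theorem 4.2). The lower bound is $MR/(2t-1)$.
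2. For a given large $t$, a schedule that rises and then returns to its initial value makes the squared residual of [9] as small as $O(\ln^2t/t^2)$ after $3t$ iterations (Theorem 5.2).
3. Suppose $F$ is sharp with constant $\mu\le M$ and $\beta_1\le M/R$. Then geometric growth with ratio $1+c\mu/M$, where $c>0$ depends only on $(r,s)$, reaches accuracy $\varepsilon$ in $O((M/\mu)\ln(1/\varepsilon))$ iterations (Theorem 6.1).
4. Both a varying penalty and strict contraction are needed. Constant penalties cannot beat $t^{-3/4}$, even when tuned to $t$, $M$, and $R$. The original PRSM cannot beat $t^{-1/2}$ with any nondecreasing schedule.

The closest precedents concern methods without multipliers. Step size schedules remove a logarithm from the last-iterate rate of the subgradient method [12, 21], accelerate gradient descent [1], and make the subgradient method linearly convergent on sharp problems [7]. From Zamani and Glineur [21] we take the idea of a reference point that moves toward the iterates. Liu and Hu [16] applied that idea to the Douglas–Rachford method with one smooth function and a small constant step size. Our main additional device is a reference *multiplier* that is averaged backward in time. In its Lipschitz term, the resulting estimate has the square of the averaging weight where the subgradient estimate has its first power. This is the source of the acceleration.

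Section 2 collects preliminaries, and section 3 contains the contraction analysis. Sections 4, 5, and 6 establish the three rates. Section 7 gives the lower bounds, and section 8 concludes.

## 2. Preliminaries

### 2.1. Saddle-point reformulation of (1.1)

Let $\theta_2^*$ be the conjugate of $\theta_2$, and let $\Lambda=-\operatorname{dom}\theta_2^*$. The set $\Lambda$ is convex, and the Lipschitz assumption gives $\|\nu\|\le M$ for all $\nu\in\Lambda$. The function

$$S(x,\nu)=\theta_1(x)-\langle\nu,Ax\rangle-\theta_2^*(-\nu)$$

is convex in $x\in\mathcal X$ and concave in $\nu\in\Lambda$. Moreover,

$$F(x)=\max_{\nu\in\Lambda}S(x,\nu),\tag{2.1}$$

with the maximum attained at every $\nu\in-\partial\theta_2(Ax)$.

### 2.2. Some notation

Put $\gamma_k=1/\beta_k$ and

$$a^k=Ax^k-y^{k-1},\quad e^k=Ax^k-y^k,\quad p^k=\lambda^{k-1}-\beta_ka^k,\quad q^k=\lambda^{k-1}-\beta_k(ra^k+e^k).\tag{2.2}$$

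The optimality conditions of the two subproblems are

$$\theta_1(x^k)-\theta_1(z)\le\langle p^k,Ax^k-Az\rangle\quad\forall z\in\mathcal X,\qquad -q^k\in\partial\theta_2(y^k).\tag{2.3}$$

In particular, $q^k\in\Lambda$. The multiplier updates give

$$\lambda^k=\lambda^{k-1}-\beta_k(ra^k+se^k)=q^k+(1-s)\beta_ke^k.\tag{2.4}$$

Let $\sigma=r+s$. Let $\delta=1-s$ if $s<1$, and $\delta=1-r$ if $s=1$. Then $0<\delta\le1$ and $0<\sigma\delta\le1$. The letter $C$ denotes positive constants that depend only on $(r,s)$.

We use the Euclidean norm on $\Re^m\times\Re^m$ defined by

$$|(u,w)|^2=\|ru+w\|^2+\sigma(1-r)\|u\|^2.$$

For $r=s=\alpha$, the quantity $\frac\beta\sigma|(y,\lambda/\beta)|^2$ is the squared $H$-norm of $(y,\lambda)$ used in [9]. Finally, set

$$D_k=(1-r)\|a^k\|^2+(1-s)\|e^k\|^2,\qquad R_k(z)=|(y^{k-1}-Az,\ \gamma_k\lambda^{k-1})|.$$

**Lemma 2.1.** *We have $|(0,w)|=\|w\|$, and $|(u,-\vartheta u)|\le\|u\|$ for $0\le\vartheta\le1-s$. Moreover,*

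$$\|e^k\|\le\sqrt{D_k/\delta}+2\gamma_kM.\tag{2.5}$$

*Proof.* The first assertion is immediate. The convex function $(r-\vartheta)^2+\sigma(1-r)$ equals $1-(1-r)(1-s)$ at $\vartheta=0$ and $1-\sigma(1-s)$ at $\vartheta=1-s$. This gives the second assertion.

Inequality (2.5) is clear if $s<1$. If $s=1$, then $\|\lambda^{k-1}\|\le M$ by (2.4) and the assumption on $\lambda^0$. Now use $e^k=\gamma_k(\lambda^{k-1}-q^k)-ra^k$. ∎

## 3. Contraction analysis

We begin with the one-step contraction inequality of [8, 9, 10], in a form adapted to $S$.

**Lemma 3.1.** *For all $z\in\mathcal X$ and $\nu\in\Lambda$,*

$$2\sigma\gamma_k\big[S(x^k,\nu)-S(z,q^k)\big]\le\big|(y^{k-1}-Az,\gamma_k(\lambda^{k-1}-\nu))\big|^2-\big|(y^k-Az,\gamma_k(\lambda^k-\nu))\big|^2-\sigma D_k.\tag{3.1}$$

*Consequently,*

$$F(x^k)-F(z)\le\frac{\beta_k}{2\sigma}\big(R_k(z)+\gamma_kM\big)^2.\tag{3.2}$$

*Proof.* Write $a=a^k$, $e=e^k$, $X=Ax^k-Az$, and $w=r(X-a)+\gamma_k(\lambda^{k-1}-\nu)$. By (2.3) and $y^k\in\partial\theta_2^*(-q^k)$,

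$$S(x^k,\nu)-S(z,q^k)\le\langle p^k-q^k,X\rangle+\langle q^k-\nu,e\rangle.$$

We have $\gamma_k(p^k-q^k)=e-(1-r)a$ and $\gamma_k(q^k-\nu)=w-rX-e$. Hence the left side of (3.1) is at most

$$2\sigma\big[(1-r)\langle e-a,X\rangle+\langle w-e,e\rangle\big].$$

By (2.4), the right side of (3.1) is

$$\|w\|^2-\|w-\sigma e\|^2+\sigma(1-r)\big(\|X-a\|^2-\|X-e\|^2\big)-\sigma D_k.$$

Expanding shows that these two expressions are equal. To obtain (3.2), choose $\nu$ with $S(x^k,\nu)=F(x^k)$ and use $S(z,q^k)\le F(z)$. ∎

The usual analysis keeps $(z,\nu)$ fixed in (3.1). We let it move. Consider a range of iterations $j\le k\le n$. We call weights $\kappa_j,\dots,\kappa_n\in(0,\sigma\delta/5]$ *admissible* if

$$(1-\kappa_k)\gamma_k\le\gamma_{k+1}\le\gamma_k,\qquad(1-\kappa_k)\kappa_{k+1}\beta_{k+1}\le\kappa_k\beta_k\qquad(j\le k<n).\tag{3.3}$$

Given $z\in\mathcal X^*$, define the reference points forward in time by

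$$z^{j-1}=z,\qquad z^k=(1-\kappa_k)z^{k-1}+\kappa_kx^k\qquad(j\le k<n).$$

Then choose $\nu^n=\nu^{n-1}\in\Lambda$ with $S(z^{n-1},\nu^{n-1})=F(z^{n-1})$, and define the reference multipliers backward in time by

$$\nu^{k-1}=(1-\kappa_k)\nu^k+\kappa_kq^k\qquad(j\le k<n).$$

These sequences lie in $\mathcal X$ and $\Lambda$, respectively. They appear only in the analysis.

**Lemma 3.2.** *We have*

$$F(z^{n-1})-F^*\le\sum_{k=j}^{n-1}\kappa_k\big[S(x^k,\nu^k)-S(z^{k-1},q^k)\big].$$

*Proof.* Convexity and concavity give

$$\begin{aligned}S(z^k,\nu^k)&\le(1-\kappa_k)S(z^{k-1},\nu^k)+\kappa_kS(x^k,\nu^k),\\ S(z^{k-1},\nu^{k-1})&\ge(1-\kappa_k)S(z^{k-1},\nu^k)+\kappa_kS(z^{k-1},q^k).\end{aligned}$$

Subtract, sum over $k$, and use $S(z,\nu^{j-1})\le F^*$. ∎

At the reference pair $(z^{k-1},\nu^k)$, the two vectors in (3.1) are

$$U_k=(y^{k-1}-Az^{k-1},\ \gamma_k(\lambda^{k-1}-\nu^k)),\qquad W_k=(y^k-Az^{k-1},\ \gamma_k(\lambda^k-\nu^k)).$$

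The next lemma bounds the cost of passing from $W_k$ to $U_{k+1}$. Part of this cost will be absorbed by the strict contraction term $D_k$.

**Lemma 3.3.** *For admissible weights and $j\le k<n$,*

$$\kappa_{k+1}\beta_{k+1}|U_{k+1}|^2\le\kappa_k\beta_k\Big(|W_k|^2+\frac\sigma2D_k\Big)+106M^2\kappa_k^2\gamma_k.$$

*Proof.* By (3.3), $\gamma_{k+1}=(1-\kappa_k+\vartheta\kappa_k)\gamma_k$ for some $\vartheta\in[0,1]$. Using (2.4), we get $U_{k+1}=(1-\kappa_k)W_k+\kappa_kE_k$, where

$$E_k=\big(-e^k,\ \vartheta(1-s)e^k\big)+\Big(0,\ \vartheta\gamma_k(q^k-\nu^k)+\frac{\gamma_{k+1}}{\kappa_k}(\nu^k-\nu^{k+1})\Big).$$

Since $\kappa_k\le1/5$, condition (3.3) gives $\kappa_{k+1}\beta_{k+1}\le\frac54\kappa_k\beta_k$ and $\kappa_{k+1}\le\frac54\kappa_k$. Also, $\|q^k-\nu^k\|\le2M$ and $\|\nu^k-\nu^{k+1}\|\le2\kappa_{k+1}M$. Lemma 2.1 therefore yields

$$|E_k|\le\|e^k\|+\tfrac92\gamma_kM\le\sqrt{D_k/\delta}+\tfrac{13}2\gamma_kM.$$

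By convexity, $|U_{k+1}|^2\le(1-\kappa_k)|W_k|^2+\kappa_k|E_k|^2$. Multiplying by $\kappa_{k+1}\beta_{k+1}$ and using (3.3), we obtain

$$\kappa_{k+1}\beta_{k+1}|U_{k+1}|^2\le\kappa_k\beta_k|W_k|^2+\tfrac54\kappa_k^2\beta_k\Big(\frac{2D_k}\delta+\frac{169}2\gamma_k^2M^2\Big).$$

The assertion follows from $\kappa_k\le\sigma\delta/5$. ∎

We can now state the estimate on which our general results rest.

**Theorem 3.4.** *Let $\kappa_j,\dots,\kappa_n$ be admissible, let $z\in\mathcal X^*$, and set*

$$\mathcal E=\kappa_j\beta_j\big(R_j(z)+\gamma_jM\big)^2+106M^2\sum_{k=j}^{n-1}\kappa_k^2\gamma_k.$$

*Then there is a point $\bar z\in\mathcal X$ such that*

$$F(\bar z)-F^*\le\frac{\mathcal E}{2\sigma},\qquad R_n(\bar z)\le\sqrt{\frac{\gamma_n\mathcal E}{\kappa_n}}+\gamma_nM,\qquad\sum_{k=j}^{n-1}\kappa_k\beta_kD_k\le\frac{2\mathcal E}\sigma.\tag{3.4}$$

*Moreover,*

$$F(x^n)-F^*\le\frac1\sigma\Big(\frac{3\mathcal E}{2\kappa_n}+4\gamma_nM^2\Big).\tag{3.5}$$

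*Proof.* Take $\bar z=z^{n-1}$. Lemmas 3.1 and 3.2 give

$$2\sigma(F(\bar z)-F^*)\le\sum_{k=j}^{n-1}\kappa_k\beta_k\big(|U_k|^2-|W_k|^2-\sigma D_k\big).$$

After inserting Lemma 3.3, the sum telescopes. Since $|U_j|\le R_j(z)+\gamma_jM$, we arrive at

$$2\sigma(F(\bar z)-F^*)+\kappa_n\beta_n|U_n|^2+\frac\sigma2\sum_{k=j}^{n-1}\kappa_k\beta_kD_k\le\mathcal E.$$

All three terms on the left are nonnegative, and $R_n(\bar z)\le|U_n|+\gamma_nM$. This proves (3.4).

Applying (3.2) at $\bar z$ gives $F(x^n)-F(\bar z)\le(\mathcal E/\kappa_n+4\gamma_nM^2)/\sigma$. Adding the first bound in (3.4) proves (3.5). ∎

## 4. Convergence rate of the objective in a nonergodic sense

Theorem 3.4 suggests choosing the schedule so that $\kappa_k^2\gamma_k$ is constant. Fix $t\ge1$ and any $\beta>0$, and define

$$\ell=\frac{15}{\sigma\delta},\qquad T_k=t+\ell-k,\qquad\beta_k=\beta\Big(\frac{T_1}{T_k}\Big)^2\qquad(1\le k\le t).\tag{4.1}$$

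**Theorem 4.1.** *The scheme (1.2) with the penalties (4.1) satisfies*

$$F(x^t)-F^*\le\frac{\ell}{\sigma(t+\ell-1)}\Big(3\beta R^2+\frac{500M^2}\beta\Big).$$

*Proof.* Let $\kappa_k=3/T_k$, so that $\kappa_k\le\kappa_t=\sigma\delta/5$. Both conditions in (3.3) follow from

$$1-3/T_k\le(1-1/T_k)^3\le(1-1/T_k)^2.$$

Apply Theorem 3.4 with $j=1$, $n=t$, and $z=x^*$. We have $R_1(x^*)\le R+M/\beta$ and $\kappa_k^2\gamma_k=9/(\beta T_1^2)$. Hence

$$\mathcal E\le\frac{3\beta}{T_1}\Big(R+\frac{2M}\beta\Big)^2+\frac{954M^2}{\beta T_1}\le\frac1{T_1}\Big(6\beta R^2+\frac{978M^2}\beta\Big).$$

Insert this bound, $\kappa_t=3/\ell$, and $\gamma_t\le\ell/(\beta T_1)$ into (3.5). ∎

The constants in Theorem 4.1 are far from optimized. For ADMM, a direct argument gives a small constant. It uses a quadratic penalty function, as do the analyses of the accelerated methods in [14, 18], but here the averaged sequences are never computed.

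Let $\omega_0=1$ and $\omega_{i+1}=\sqrt{\omega_i^2+\omega_i}$. Given $t\ge2$ and $\bar\beta>0$, define

$$V_k=\frac{\bar\beta}{\omega_{t-1-k}^2}\quad(0\le k<t),\qquad\beta_k=V_k-V_{k-1}\quad(1\le k<t),\qquad\beta_t=\bar\beta.\tag{4.2}$$

**Theorem 4.2.** *ADMM with $\lambda^0=0$ and the penalties (4.2) satisfies*

$$F(x^t)-F^*\le\frac{\bar\beta R^2}{2\omega_{t-1}^4}+\frac{M^2(\omega_{t-1}^2+t+4)}{2\bar\beta}.$$

*For $R>0$ and the minimizing $\bar\beta$, the right side is $(2+o(1))MR/t$.*

*Proof.* For $1\le k<t$ and $i=t-1-k$, we have $\beta_k=\bar\beta/(\omega_i\omega_{i+1}^2)$. Thus

$$\bar\beta\beta_k^2=V_kV_{k-1}^2,\qquad\beta_k/V_{k-1}^2=(\omega_i+1)/\bar\beta.\tag{4.3}$$

Set $(\bar x^0,\bar y^0)=(x^*,Ax^*)$ and

$$V_k(\bar x^k,\bar y^k)=V_{k-1}(\bar x^{k-1},\bar y^{k-1})+\beta_k(x^k,y^k).$$

Write $\bar e^k=A\bar x^k-\bar y^k$, $d^k=y^k-\bar y^k$, and $\Theta_k=\theta_1(\bar x^k)+\theta_2(\bar y^k)$. By (2.4), $\lambda^k=-V_k\bar e^k$ and $\lambda^k=q^k$. Hence $\|\bar e^k\|\le M/V_k$.

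Let $\xi=A(\bar x^k-\bar x^{k-1})$ and $\eta=\bar y^k-\bar y^{k-1}$. Then

$$\xi-\eta=\bar e^k-\bar e^{k-1},\qquad p^k=\lambda^k-V_k\eta+\beta_kd^{k-1},\qquad V_{k-1}\eta=\beta_kd^k.$$

Convexity and (2.3) give

$$\begin{aligned}\Theta_k-\Theta_{k-1}&\le\langle p^k,\xi\rangle-\langle\lambda^k,\eta\rangle\\
&=\frac{V_k}2\big(\|\bar e^{k-1}\|^2-\|\bar e^k\|^2-\|\xi\|^2-\|\eta\|^2\big)+\beta_k\langle d^{k-1},\xi\rangle\\
&\le\frac{V_k}2\big(\|\bar e^{k-1}\|^2-\|\bar e^k\|^2\big)+\frac1{2\bar\beta}\big(V_{k-1}^2\|d^{k-1}\|^2-V_k^2\|d^k\|^2\big).\end{aligned}$$

In the last step we maximized over $\xi$ and used (4.3). Sum over $k<t$, using (4.3) again and $\sum_{i=0}^{t-2}(\omega_i+1)=\omega_{t-1}^2+t-2$. With $\bar e=\bar e^{t-1}$ and $d=d^{t-1}$, we get

$$\Theta_{t-1}-F^*+\frac{\bar\beta}2\big(\|\bar e\|^2+\|d\|^2\big)\le\frac{\bar\beta R^2}{2\omega_{t-1}^4}+\frac{M^2(\omega_{t-1}^2+t-2)}{2\bar\beta}.\tag{4.4}$$

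For the last iteration, put $w=Ax^t-\bar y^{t-1}$, so that $p^t=\bar\beta(d-w-\bar e)$. By (2.3), the Lipschitz property, and $\bar\beta\|\bar e\|\le M$,

$$\begin{aligned}F(x^t)-\Theta_{t-1}&\le\bar\beta\langle d-w-\bar e,w-\bar e\rangle+M\|w\|\\
&\le\frac{\bar\beta}2\big(\|d\|^2+3\|\bar e\|^2-\|w\|^2\big)+2M\|w\|\\
&\le\frac{\bar\beta}2\big(\|d\|^2+\|\bar e\|^2\big)+\frac{3M^2}{\bar\beta}.\end{aligned}$$

Adding (4.4) proves the bound. The last assertion holds because $\omega_{i+1}-\omega_i\to1/2$. ∎

## 5. Convergence rate of the residual in a nonergodic sense

With $v^k=(y^k,\lambda^k)$, the accuracy measure $\|v^{k-1}-v^k\|_H^2$ of [9] takes the form

$$G_k=\beta_k\big(\sigma\|e^k\|^2+(1-r)\|y^k-y^{k-1}\|^2\big).$$

Since $y^k-y^{k-1}=a^k-e^k$, this quantity is equivalent to $\beta_k\|e^k\|^2+\gamma_k\|p^k-q^k\|^2$, up to factors depending on $(r,s)$. By (2.3), it is therefore a squared KKT residual.

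For a constant penalty, $G_k$ is nonincreasing [9, Theorem 5.3]. The next lemma shows that when the penalty decreases, any growth of $G_k$ is paid for, up to a small error, by a decrease of the Lagrangian. Define

$$\begin{aligned}L_k&=S(x^k,q^k)=\theta_1(x^k)+\theta_2(y^k)-\langle q^k,e^k\rangle,\\ Q_k&=\beta_k\Big(\frac{1-r}2\|a^k\|^2-\frac{1-s}2\|e^k\|^2-\langle a^k,e^k\rangle\Big).\end{aligned}$$

Then

$$|Q_k|\le CG_k,\qquad F(x^k)-2M\|e^k\|\le L_k\le F(x^k).\tag{5.1}$$

**Lemma 5.1.** *Let $k\ge2$ and $\tau=\sqrt{\beta_{k-1}/\beta_k}$. If $\tau=1$, then $G_k\le G_{k-1}$. If $\tau=1+1/c$ with $c>0$, then*

$$L_k+Q_k+\frac c2G_k\le L_{k-1}+Q_{k-1}+\frac c2G_{k-1}+\frac{G_{k-1}}{2c\sigma(1-r)}.\tag{5.2}$$

*Proof.* Let $(a,e)=\sqrt{\beta_k}(a^k,e^k)$ and $(a',e')=\sqrt{\beta_{k-1}}(a^{k-1},e^{k-1})$. From (2.2) and (2.4),

$$\begin{aligned}p^k-p^{k-1}&=\sqrt{\beta_k}\,\big(\tau(1-r)a'-\tau se'-a\big),&A(x^k-x^{k-1})&=\sqrt{\gamma_k}\,(a-e'/\tau),\\
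q^k-q^{k-1}&=\sqrt{\beta_k}\,\big(\tau(1-s)e'-ra-e\big),&y^k-y^{k-1}&=\sqrt{\gamma_k}\,(a-e).\end{aligned}$$

Conditions (2.3) at iterations $k-1$ and $k$ imply

$$\langle p^k-p^{k-1},A(x^k-x^{k-1})\rangle-\langle q^k-q^{k-1},y^k-y^{k-1}\rangle\ge0.$$

With $J=(1-r)\|a-a'\|^2+(1-s)\|e-e'\|^2$, this inequality expands to

$$\tfrac12(G_{k-1}-G_k-J)+(\tau-1)\Big[(1-r)\langle a,a'\rangle+(1-s)\langle e,e'\rangle-\big(1+\tfrac1\tau\big)\langle a,e'\rangle\Big]\ge0.\tag{5.3}$$

This settles the case $\tau=1$.

Next, (2.3) at iteration $k$ gives

$$\begin{aligned}L_k-L_{k-1}&\le\langle p^k-q^k,A(x^k-x^{k-1})\rangle-\langle q^k-q^{k-1},e^{k-1}\rangle\\&=\langle a,e\rangle+\tfrac1\tau\langle a,e'\rangle-(1-r)\|a\|^2-(1-s)\|e'\|^2.\end{aligned}$$

Add $c$ times the left side of (5.3) to this upper bound. Since $c(\tau-1)=1$,

$$\begin{aligned}L_k-L_{k-1}&\le\frac c2(G_{k-1}-G_k-J)+(1-r)\langle a,a'-a\rangle+(1-s)\langle e',e-e'\rangle+\langle a,e-e'\rangle\\
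&=\frac c2(G_{k-1}-G_k)+Q_{k-1}-Q_k-\frac{c+1}2J-\langle a-a',e'\rangle.\end{aligned}$$

The last two terms together are at most $\|e'\|^2/(2c(1-r))$. Finally, $\sigma\|e'\|^2\le G_{k-1}$. ∎

We now raise the penalty, hold it, and lower it geometrically. Use (4.1) for $k\le t$, and set

$$\beta_k=\beta_t\quad(t\le k\le2t),\qquad\beta_k=\beta_t\,(\beta/\beta_t)^{(k-2t)/t}\quad(2t\le k\le3t).\tag{5.4}$$

Thus $\beta_{3t}=\beta_1=\beta$, and the final residual is measured in the initial metric.

**Theorem 5.2.** *Let $K=\beta R^2+M^2/\beta$. There are constants $C$ and $t_0$, depending only on $(r,s)$, such that for $t\ge t_0$ the scheme (1.2) with the penalties (4.1) and (5.4) satisfies*

$$G_{3t}\le CK\,\frac{\ln^2t}{t^2},\qquad F(x^{3t})-F^*\le CK\,\frac{\ln t}t.$$

*Proof.* Extend the weights used for Theorem 4.1 by $\kappa_k=\kappa_t$ for $t\le k\le2t$. They remain admissible, and still $\kappa_k^2\gamma_k=9/(\beta T_1^2)$. Hence Theorem 3.4 applies with $j=1$, $n=2t$, and $\mathcal E\le CK/t$. Since $\gamma_tM^2\le CK/t^2$, it gives

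$$F(x^{2t})-F^*\le\frac{CK}t,\qquad\sum_{k=t}^{2t-1}\beta_kD_k\le\frac{CK}t.$$

By (2.5), $G_k\le C(\beta_kD_k+\gamma_kM^2)$. By Lemma 5.1, $G_k$ is nonincreasing for $t\le k\le2t$. Therefore $G_{2t}\le CK/t^2$.

For $2t<k\le3t$, Lemma 5.1 applies with $\tau=(T_1/\ell)^{1/t}$. The corresponding $c$ satisfies $c\ln t/t\to1$ as $t\to\infty$. Put

$$P_k=L_k-F^*+Q_k+\frac c2G_k,\qquad\bar G=\max_{2t\le k\le3t}G_k.$$

For large $t$, the preceding bounds and (5.1) give $P_{2t}\le CK/t$. Summing (5.2) then yields

$$P_k\le CK/t+Ct\bar G/c\qquad(2t\le k\le3t).\tag{5.5}$$

Because $\beta_k\ge\beta$, we also have $2M\|e^k\|\le C\sqrt{K\bar G}$ in this range. Thus $L_k-F^*\ge-C\sqrt{K\bar G}$ by (5.1). At an index where $G_k=\bar G$, inequality (5.5) implies

$$\frac c2\bar G\le C\Big(\frac Kt+\sqrt{K\bar G}+\Big(1+\frac tc\Big)\bar G\Big).$$

For large $t$ we have $C(1+t/c)\le c/4$. Hence $\bar G\le CK(1/(tc)+1/c^2)$, which is the first assertion.

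The second assertion follows from (5.5) and

$$F(x^{3t})-F^*\le P_{3t}+C\bar G+C\sqrt{K\bar G}.\qquad∎$$

## 6. Convergence rate under a growth condition

The preceding schedules depend on $t$. Under a growth condition, the number of iterations need not be fixed, because the distance to the solution set keeps pace with $1/\beta_k$.

Write $\operatorname{dist}(y)=\inf\{\|y-Az\|\mid z\in\mathcal X^*\}$. Suppose that $\mu:(0,\infty)\to(0,M]$ is nondecreasing and that, for every $\epsilon>0$,

$$F(x)-F^*\ge\mu(\epsilon)\operatorname{dist}(Ax)\quad\text{whenever }x\in\mathcal X\text{ and }\operatorname{dist}(Ax)\ge\epsilon.\tag{6.1}$$

The problem is *sharp* if $\mu$ can be taken constant.

**Theorem 6.1.** *Assume (6.1), $\beta_1\operatorname{dist}(y^0)\le M$, and*

$$1\le\frac{\beta_{k+1}}{\beta_k}\le1+\frac{\sigma\delta}{2600}\cdot\frac{\mu(M/\beta_k)}M\qquad(k\ge1).\tag{6.2}$$

*Then, for every $k\ge1$,*

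$$\operatorname{dist}(y^k)\le CM/\beta_k,\qquad F(x^k)-F^*\le CM^2/\beta_k.$$

*Proof.* Call an index $j$ *good* if $R_j(z)\le39\gamma_jM$ for some $z\in\mathcal X^*$. The index $1$ is good. Given a good index $j$, set

$$\epsilon=\gamma_jM,\qquad N=\Big\lceil\frac{80M}{\sigma\delta\mu(\epsilon)}\Big\rceil,\qquad n=j+15N,\qquad\kappa_k=\frac2{n+N-k}\quad(j\le k\le n).$$

Since $N\le81M/(\sigma\delta\mu(\epsilon))$, condition (6.2) gives $\beta_{k+1}/\beta_k\le1+1/(32N)$ for $k\ge j$. Thus $\beta_n\le\exp(15/32)\beta_j<1.6\beta_j$.

The weights are admissible, because $1/(8N)\le\kappa_k\le2/N\le\sigma\delta/5$ and

$$(1-\kappa_k)\frac{\kappa_{k+1}}{\kappa_k}=1-\frac1{n+N-k-1}\le1-\frac1{16N}.$$

For any $k\in[j,n]$, apply Theorem 3.4 to the range $[j,k]$. We have

$$\mathcal E\le\frac{\beta_j(40\epsilon)^2}{8N}+106M^2\gamma_j\sum_{i>N}\frac4{i^2}\le\frac{624M\epsilon}N.$$

By (3.4) and (6.1), the resulting point $\bar z$ satisfies

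$$\operatorname{dist}(A\bar z)\le\epsilon+\frac{\mathcal E}{2\sigma\mu(\epsilon)}<5\epsilon,\qquad R_k(\bar z)\le\Big(18\sqrt{\frac{n+N-k}N}+1\Big)\epsilon.$$

By Lemma 2.1, some $z'\in\mathcal X^*$ therefore has $R_k(z')\le R_k(\bar z)+5\epsilon$. For $k=n$, this gives $R_n(z')\le24\epsilon\le39\gamma_nM$, so $n$ is good. For every $k\in[j,n]$, it gives $R_k(z')\le78\epsilon\le125\gamma_kM$.

By induction, such a point $z'$ exists for every $k\ge1$. The two assertions now follow from (3.2) and $R_{k+1}(z')\ge\sqrt{\sigma(1-r)}\,\|y^k-Az'\|$. ∎

*Remark 6.1.* Take the largest ratio allowed by (6.2). For a sharp problem the schedule is geometric, and the error bounds shrink by a factor $\varepsilon$ in $O((M/\mu)\ln(1/\varepsilon))$ iterations. The error thus tends to zero even though $\sum_k1/\beta_k<\infty$. If instead $F(x)-F^*\ge\mu_0\operatorname{dist}(Ax)^p$ on $\mathcal X$ with $p>1$, we may take $\mu(\epsilon)=\min\{M,\mu_0\epsilon^{p-1}\}$. This gives $\operatorname{dist}(y^k)=O(k^{-1/(p-1)})$.

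## 7. Lower bounds

In all examples of this section, $A=I$. In the first three propositions, $M,R>0$ are arbitrary, and an *instance* is a problem (1.1) together with a starting point satisfying $\|y^0-x^*\|\le R$ and $\|\lambda^0\|\le M$.

We first show that the order $1/t$ cannot be improved. The chain construction is standard; see [19] for proximal oracles.

**Proposition 7.1.** *For every $t$, there is an instance on which (1.2) has $F(x^t)-F^*\ge MR/(2t-1)$ for all penalties and all $r,s$.*

*Proof.* Let $m=2t-1$, $h=R/\sqrt m$, and

$$\mathcal X=\{x\in\Re^m\mid x_{2i-1}=x_{2i},\ 1\le i<t\},\qquad\mathcal Y=\{y\in\Re^m\mid y_1=h,\ y_{2i}=y_{2i+1},\ 1\le i<t\}.$$

Take $\theta_1=0$, let $\theta_2$ be $M$ times the distance to $\mathcal Y$, and start from $y^0=\lambda^0=0$. The unique solution is $(h,\dots,h)$, and $F^*=0$.

Each $x$-step is a projection onto $\mathcal X$. Each $y$-step is a convex combination of its argument and the projection of that argument onto $\mathcal Y$. By induction, $x^k$ is supported on the first $2k-2$ coordinates, and $y^k,\lambda^k$ are supported on the first $2k-1$.

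For $w=(1,-1,1,\dots,1)$, we thus have $\langle w,x^t\rangle=0$, while $\langle w,y\rangle=h$ on $\mathcal Y$. Hence $F(x^t)\ge Mh/\sqrt m$. ∎

The same proof covers every method that alternates between the two proximal maps in this order and keeps their arguments, and its answer, in the span of the previous outputs. This linear span assumption allows averaging, extrapolation, and anchoring. Theorem 4.2 is asymptotically within a factor $4$ of the bound.

Next, tuning a constant penalty is not enough. The planar example below is the classical pair of lines; see [3, 6].

**Proposition 7.2.** *Assume (1.3). There is $c_0>0$, depending only on $(r,s)$, such that for all large $t$ and every constant penalty $\beta$, some instance has $F(x^t)-F^*\ge c_0MR\,t^{-3/4}$.*

*Proof.* First take $\mathcal X=[0,\infty)$, $\theta_1(x)=gx$ with $g=\beta R/(4t)$, $\theta_2=0$, $y^0=R$, and $\lambda^0=0$. While $x^k>0$, we have $p^k=g$ and $q^k=0$, so all multipliers lie in $[0,g]$. Each half-step then lowers the primal iterate by at most $g/\beta$. Hence $x^t\ge R/2$, and the error is at least $\beta R^2/(8t)$. This settles the case $\beta\ge t^{1/4}M/R$.

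For the remaining case, let $\phi=t^{-1/2}$, $u=(\cos\phi,\sin\phi)$, and $u_0=(1,0)$. Take $\mathcal X=\Re u$, $\theta_1=0$, and $\theta_2(y)=M|y_2|$. A real sequence obeying (2.2) and (2.4) is generated by (1.2) provided that

$$x^k\in\Re u,\qquad p^k\perp u,\qquad y^k\in\Re u_0,\qquad q^k\perp u_0,\qquad\|q^k\|\le M.$$

We look for a complex solution $(x^k,y^k,\lambda^k)=\zeta^k(u,\eta u_0,\beta w)$ of the linear conditions. Equation (2.4) and the condition $q^k\perp u_0$ give

$$w=\frac{(r+s\zeta)\eta u_0-\sigma\zeta u}{\zeta-1},\qquad\eta=\cos\phi\,\frac{(1+r)\zeta-(1-s)}{\zeta+\sigma-1}.$$

Let $\Pi(\zeta)=((1+s)\zeta-(1-r))((1+r)\zeta-(1-s))$ and $\chi=(1-r)(1-s)<1$. The condition $p^k\perp u$ becomes $\zeta(\zeta+\sigma-1)^2=\cos^2\phi\,\Pi(\zeta)$, that is,

$$(\zeta-1)^2(\zeta-\chi)=-\sin^2\phi\,\Pi(\zeta).$$

Since $\Pi(1)=\sigma^2$, the implicit function theorem applies to $\zeta-1=\mathrm i\sin\phi\sqrt{\Pi(\zeta)/(\zeta-\chi)}$. It gives a root

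$$\zeta=1+\mathrm i\sigma\phi/\sqrt{1-\chi}+O(\phi^2).$$

Therefore $\eta=1+O(\phi)$, $w=O(1)$, and $|\zeta|=1+O(1/t)$. In particular, $|\zeta^{k-t}|\le C$ for $0\le k\le t$.

Multiply the solution by $h\zeta^{-t}$ and take real parts, where $h=\min\{R,M/\beta\}/C$. For a sufficiently large $C$, we have $\|y^0\|\le R$, $\|\lambda^0\|\le M$, and $\|q^k\|\le M$ for $k\le t$. This trajectory has $x^t=hu$, so its error is $Mh\sin\phi$. That is the required bound when $\beta\le t^{1/4}M/R$. ∎

For fixed $\beta$, the planar example has an error of order $t^{-1/2}$. It is also sharp with $\mu=M\sin\phi$, and its trajectory satisfies $\|x^t\|\ge(\|y^0\|+\|\lambda^0\|/\beta)/C$. With any constant penalty, reducing the distance to the solution by a suitable fixed factor can therefore take on the order of $(M/\mu)^2$ iterations. Remark 6.1 has $M/\mu$ in its place.

The next result shows that Theorem 4.1 depends on strict contraction.

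**Proposition 7.3.** *Let $r=s=1$. For any $\beta_1\le\dots\le\beta_t$, some instance with $m=1$ has $F(x^t)-F^*\ge MR/\sqrt{50t}$.*

*Proof.* Let $\mathcal X=\Re$. First take $\theta_1=0$, $\theta_2=M|\cdot|$, $y^0=0$, and $\lambda^0=M$. Then $x^k=\gamma_k\lambda^{k-1}$, $y^k=0$, and $\lambda^k=-\lambda^{k-1}$. The error is $M^2/\beta_t$.

Next take $\theta_1(x)=2t\beta_tx^2$, $\theta_2=0$, $y^0=R$, and $\lambda^0=0$. Then

$$\lambda^k=0,\qquad x^k=\frac{y^{k-1}}{1+4t\beta_t\gamma_k},\qquad y^k=2x^k-y^{k-1}.$$

Thus $|y^k|\ge(1-\frac1{2t})|y^{k-1}|$, and so $|y^{t-1}|\ge R/2$. The error is at least $\beta_tR^2/(50t)$.

The larger of the two errors is at least their geometric mean. ∎

Finally, the Lipschitz assumption cannot be dropped from Theorem 5.2.

**Proposition 7.4.** *Allow $\theta_2$ to be the indicator function of a line. For any $n\ge2$ and any positive $\beta_1,\dots,\beta_n$, there are a planar problem whose unique KKT point is $0$ and a nonzero starting point for which ADMM satisfies*

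$$G_n\ge\frac1{3n}\big(\beta_n\|y^0\|^2+\|\lambda^0\|^2/\beta_n\big).$$

*Proof.* Use the two lines from Proposition 7.2 with $\sin^2\phi=1/n$, and let $\theta_2$ be the indicator function of $\Re u_0$. Restrict attention to states with $y\in\Re u_0$ and $\lambda\perp u_0$, a set that ADMM preserves. In the coordinates $w=y+\gamma_k\lambda$, iteration $k$ is

$$w\mapsto\cos\phi\begin{pmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{pmatrix}w,$$

and $G_k=\beta_k\sin^2\phi\,\|w\|^2$.

As a linear map of $(y,\lambda)$, each iteration has determinant $\cos^2\phi$, whatever the value of $\beta_k$. The product of the first $n-1$ maps therefore has operator norm at least $\cos^{n-1}\phi$ with respect to the Euclidean norm $(\beta_n\|y\|^2+\|\lambda\|^2/\beta_n)^{1/2}$. Choose a starting point that attains this operator norm, and use $(1-1/n)^{n-1}\ge1/3$. ∎

## 8. Conclusions

When the second function in (1.1) is Lipschitz continuous, the slow nonergodic rates of ADMM and the strictly contractive PRSM can be overcome by varying the penalty. For a prescribed number of iterations, suitable schedules give an objective error of the optimal order $1/t$ or a squared residual of order $\ln^2t/t^2$. On sharp problems, suitably slow geometric growth gives an iteration count linear in $M/\mu$. The relaxation factor of [9] matters here for a reason beyond convergence: with $\alpha<1$ an increasing schedule attains $1/t$, while with $\alpha=1$ no nondecreasing schedule beats $t^{-1/2}$.

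Two questions remain open. We do not know whether the logarithm in Theorem 5.2 is necessary. Nor do we know whether some schedule accelerates the objective error when neither function is Lipschitz continuous.
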